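\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\so}{\mathfrak{g}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dv}{Div}
\DeclareMathOperator{\Lip}{Lip}

\title{Fast substitutes for Gaussian matrices exist exactly when\\ structured matrices are hard to learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
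Structured random matrices are routinely used in place of Gaussian ones, but the substitution is usually justified one application at a time. We study substitutes that work in all efficient algorithms at once: real matrices with fast matrix-vector multiplication that no polynomial-size circuit can distinguish from Gaussian matrices, even after reading every entry. We prove that their existence is equivalent to the hardness of learning structured matrices, with matching exponents. Suppose that some $n\times n$ matrices of multiplication cost $s$, squared Frobenius norm $\En$ and spectral norm at most $\sqrt n$ cannot be efficiently estimated under unit Gaussian noise. Then Gaussian and Haar matrices have substitutes of cost $n^{2+o(1)}s/\En$. Conversely, every substitute yields such a hard learning problem. In particular, substitutes of nearly linear cost follow from the hardness of learning any one family of nearly linear-time orthogonal transforms. The search version of the planted clique conjecture gives explicit substitutes of cost $n^{3/2+\epsilon}$.
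\end{abstract}

\section{Introduction}

Random projections drive dimensionality reduction, hashing, kernel approximation and sketching. These methods are analyzed with a dense Gaussian matrix and often implemented with a cheaper structured one. Bojarski et al.~\cite{spinners} sought a single principle behind this practice. They introduced \emph{structured spinners}, of which the product $HD_3HD_2HD_1$ of Hadamard and diagonal matrices is the main example. They considered a \emph{random setting}, in which the structured matrix imitates a Gaussian matrix inside a general algorithm, and an \emph{adaptive setting}, in which its parameters are learned.

Their analysis of the random setting treats $m$ rows acting on a fixed $d$-dimensional subspace, and its error term is small only for $md\ll n^{2/7}$. The three-block spinner cannot withstand an algorithm that sees the whole matrix. After the leading Walsh--Hadamard factor is removed, the modulus of entry $(i,j)$ depends only on the bitwise sum $i\oplus j$.

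The complete form of the principle would be a fast matrix that \emph{no} efficient algorithm can tell from a Gaussian matrix. Such matrices are called \emph{trapdoored}~\cite{vz,bn}. Over finite fields they follow from standard cryptographic assumptions. Over the reals, the construction of Vaikuntanathan and Zamir~\cite{vz} rests on the conjecture that a short run of Kac's walk already looks like a Haar rotation, so the required indistinguishability is itself the assumption.

We determine what is needed for such matrices to exist. The answer is that the random setting succeeds exactly when the adaptive setting is computationally hard. Our contributions are the following.
\begin{itemize}
\item A construction, the \emph{Cayley spinner}, that turns any hard-to-learn distribution of fast matrices into a substitute for Gaussian and Haar matrices with negligible distinguishing advantage (Theorem~\ref{thm:main}). The starting matrices need not look random.
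\item A converse with the same exponent (Theorem~\ref{thm:equiv}). Up to $n^{o(1)}$, the best speedup over dense multiplication equals the largest factor by which efficient learners of structured matrices miss the parametric error rate. This equivalence is unconditional, and it also holds for worst-case learning.
\item Explicit substitutes of cost $n^{3/2+\epsilon}$ if planted cliques are hard to find (Theorem~\ref{thm:pc}). We know of no published truly subquadratic substitute over the reals based on a standard assumption.
\end{itemize}
We do not derive nearly linear cost from a standard assumption. We show that it is equivalent to the hardness of an estimation problem. All proofs are in the Supplement.

\section{Related work}

Fast structured projections were developed for the Johnson--Lindenstrauss lemma~\cite{ac}, and the three-block product was proposed for cross-polytope hashing in~\cite{andoni}. Recent analyses of Hadamard products cover subspace embeddings~\cite{yang}, dimension reduction~\cite{sunxu}, random Fourier features~\cite{msw} and the image of one vector~\cite{zm}. These results are unconditional, and each concerns a particular statistic of the matrix.

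Trapdoored matrices were defined by Vaikuntanathan and Zamir~\cite{vz} and by Braverman and Newman~\cite{bn}, who built them over finite fields from learning parity with noise. Those constructions compute products modulo a prime and do not give real products. Pillai, Smith and Vaikuntanathan~\cite{psv} supported the Kac conjecture by proving that polynomials of degree $k$ do not distinguish $\tilde O(nk^2)$ steps of the walk from Haar measure. Braverman, Jain and Newman~\cite{bjn} study a related walk over finite fields. The papers \cite{vz,psv} are the closest to ours.

Turning hardness of inversion or learning into pseudorandomness is a classical theme~\cite{hill,bfkl,applebaum}, and equivalences are known for Boolean circuit classes~\cite{cikk,os}. These reductions produce pseudorandom bits. A matrix filled with such bits has a short description, but nothing makes it fast to apply. Our reduction has to stay within real linear circuits, and a polynomial loss would erase the speedup.

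Several ingredients of the proof have precedents. We use the variance drop in Hoeffding's decomposition, which also underlies Fisher information inequalities for sums~\cite{stam,abbn}. Nagda and Raghavendra~\cite{nr} combined a noise operator with the removal of low-degree terms to amplify planted clique hardness. Wasserstein contraction for walks on the rotation group was studied by Oliveira~\cite{oliveira}; our contraction estimate is an argument of Bochner type. The passage from edges to Gaussian observations follows~\cite{mawu,bbh}.

\section{The family of \textit{Cayley spinners}}
\label{sec:model}

All objects are sequences indexed by $n$, and inequalities are asserted for large $n$. Logarithms are binary. We write $\negl$ for a quantity of size $n^{-\omega(1)}$, and \emph{w.o.p.} for ``with probability $1-\negl$''. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. A Haar matrix is uniform on the orthogonal group.

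A linear circuit is a weighted acyclic graph with designated sources as inputs and designated sinks as outputs. Every non-input node computes the weighted sum of its predecessors. Let $\cost(A)$ be the least number of edges in a circuit for $x\mapsto Ax$. Cost is subadditive under sums and products. It does not increase under transposition, scaling, or multiplication by signed permutation matrices.

Let $[Y]_b$ be obtained by clipping the entries of $Y$ to $[-2^b,2^b]$ and rounding them down to multiples of $2^{-b}$. An \emph{efficient algorithm} is a family of Boolean circuits of size $n^{O(1)}$ that reads $[Y]_b$ for some $b=O(\log n)$. Both implied constants are arbitrary.

\begin{definition}[substitutes]
Two random matrices are \emph{indistinguishable} if the probabilities with which any efficient algorithm accepts them differ by $\negl$. A random matrix is \emph{pseudo-Gaussian} or \emph{pseudo-Haar} if it is indistinguishable from a Gaussian or a Haar matrix, respectively.
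\end{definition}

\begin{definition}[hard signals]
\label{def:hard}
Let $s\ge1$ and $1\le\En\le n^2$. A random matrix $F\in\R^{n\times n}$ is an \emph{$(s,\En)$-signal} if almost surely
\[
\cost(F)\le s,\qquad \|F\|_F^2\le\En,\qquad \|F\|_2\le\sqrt n .
\]
It is \emph{hard to learn} if there are positive integers $K=n^{o(1)}$ such that every efficient algorithm $\widehat F$ has, for all large $n$, risk
\[
\E\|\widehat F(F+G)-F\|_F^2\ge \En/K .
\]
Here $G$ is an independent Gaussian matrix.
\end{definition}

\begin{remark}
The observation $F+G$ consists of the noisy outputs of the linear layer $F$ on an orthonormal basis. The learner may output any matrix, structured or not. If the circuit weights have $O(\log n)$ bits, there are $2^{O(s\log n)}$ candidates, and exhaustive least squares has risk $O(s\log n)$. Thus $\En/s$ is, up to $n^{o(1)}$, the factor by which efficient learners miss the parametric rate.
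\end{remark}

Fix a signal $F$, a sequence $K=n^{o(1)}$ and a target dimension $N\in\{2n,2n+1\}$. Let $\so$ be the space of skew-symmetric $N\times N$ matrices. For $A\in\R^{N\times N}$ and $X\in\so$ put
\[
\iota(F)=\begin{pmatrix}0&F\\-F^T&0\end{pmatrix},\qquad
\sk(A)=\frac{A-A^T}{\sqrt2},\qquad
\Cay(X)=(I+X)(I-X)^{-1}\in SO(N),
\]
where $\iota(F)$ is padded with a zero row and column if $N$ is odd. The parameters are
\begin{gather*}
L=\lceil\log^2n\rceil,\qquad T=KL^8,\qquad \delta=\frac{\log T}{\log n}=o(1),\qquad \ell=\lceil\delta^{-1/2}\rceil,\\
\Lambda=n^{\delta^{1/3}},\qquad R=\lceil\Lambda^2n^2/\En\rceil,\qquad \lambda=\frac1{4L\Lambda\sqrt n}.
\end{gather*}
There are three blocks. Each use of a block draws fresh independent randomness.

\begin{framed}
\noindent\textbf{Block 1 (sum).} Let
$S=\sum_{r=1}^R\rho_r\,P_r\,\iota(F_r)P_r^T$.
The $F_r$ are copies of $F$, the $P_r$ are uniform signed permutation matrices, and the $\rho_r$ are uniform on $[-\frac12,\frac12]$.

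\medskip
\noindent\textbf{Block 2 (rotation).} For inputs $A_1,\dots,A_T\in\R^{N\times N}$, let
\[
\Omega(A_1,\dots,A_T)=J\prod_{i=1}^T\Cay\bigl(\lambda(S_i+\sk(A_i))\bigr).
\]
The $S_i$ are copies of $S$, and $J=\mathrm{diag}(\pm1,1,\dots,1)$ with a uniform sign.

\medskip
\noindent\textbf{Block 3 (singular values).} Let
\[
\Xi(A_1,\dots,A_{2T})=\Omega(A_1,\dots,A_T)\,B\,\Omega(A_{T+1},\dots,A_{2T}).
\]
The matrix $B$ is bidiagonal with independent entries: $\chi_N,\dots,\chi_1$ on the diagonal and $\chi_{N-1},\dots,\chi_1$ above it. It is replaced by $0$ if an entry exceeds $2\sqrt N$.
\end{framed}

Put $A^{(0)}=0$, and let $A^{(j+1)}$ be $\Xi$ applied to $2T$ independent copies of $A^{(j)}$. Let $O^{(\ell)}$ be $\Omega$ applied to $T$ independent copies of $A^{(\ell)}$. The \emph{Cayley spinners} $G_{struct}$ and $O_{struct}$ are obtained from $A^{(\ell)}$ and $O^{(\ell)}$ by replacing $\Cay(X)$ with $I+2(X+\dots+X^L)$ throughout the recursion.

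\begin{lemma}
\label{lem:cost}
Both Cayley spinners have cost at most $n^{o(1)}(n+n^2s/\En)$ and use $n^{2+o(1)}/\En$ samples of $F$. W.o.p., $\|G_{struct}-A^{(\ell)}\|_2$ and $\|O_{struct}-O^{(\ell)}\|_2$ are negligible.
\end{lemma}

\subsection{The role of the three blocks}

Suppose first that the inputs $A_i$ are truly Gaussian. Block~1 acts as an amplifier of noise. To an efficient observer, $S+\sk(A)$ is as smooth as a Gaussian matrix with entries of size roughly $\Lambda$, although its true noise has size $1$. An observer who could see finer detail could learn $F$.

Block~2 turns smoothness into uniformity. The curvature of the rotation group forces a product of a few smooth steps to look like a Haar matrix.

Block~3 returns from Haar matrices to Gaussian ones. Its output looks Gaussian, yet it depends on its Gaussian inputs with Lipschitz constant at most $T/\Lambda\ll1$. After $\ell$ levels of recursion the original inputs have negligible influence, so they can be set to zero.

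\subsection{Stacking Cayley spinners}

Polynomially many independent copies of $G_{struct}$ are jointly indistinguishable from independent Gaussian matrices, as one sees by replacing them one at a time. Stacking copies and deleting surplus rows therefore gives an $m\times N$ substitute for every $m\le N^{O(1)}$, at $\lceil m/N\rceil$ times the cost. Transposition gives wide matrices.

\section{Theoretical results}

\subsection{Random setting}

\begin{theorem}[hardness of learning gives substitutes]
\label{thm:main}
Let $F$ be an $(s,\En)$-signal that is hard to learn, and construct the Cayley spinners with the corresponding $K$. Then $G_{struct}$ is pseudo-Gaussian and $O_{struct}$ is pseudo-Haar. Both have cost at most
\[
n^{2+o(1)}\,s/\En .
\]
\end{theorem}

\begin{remark}
Take any efficient algorithm that uses a Gaussian matrix, any dataset of polynomial size, and any efficiently checkable notion of success. The dataset can be built into the distinguishing circuit. Hence the substitution changes the success probability by $\negl$. The algorithm may use the matrix adaptively, may be discontinuous, and may read all entries.
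\end{remark}

\begin{remark}[nearly linear cost]
Let $W$ be any random orthogonal matrix of cost $n^{1+o(1)}$, for example a deep spinner $HD_q\cdots HD_1$ or a short run of Kac's walk. Let $0\le\beta\le1$. If $n^{(1-\beta)/2}W$ is hard to learn, so that the signal-to-noise ratio per entry is $n^{-\beta}$, then Theorem~\ref{thm:main} gives cost $n^{1+\beta+o(1)}$. This holds even if $W$ is easy to distinguish from a Haar matrix.
\end{remark}

In the planted clique problem~\cite{jerrum,kucera}, a clique is added to $G(n,\frac12)$ on a uniformly random set of $k$ vertices. We call size $k=k(n)$ \emph{hard} if every polynomial-size circuit family finds that set with probability less than $\frac12$ for all large $n$. The planted clique conjecture, in its search form against circuits, says that $k=\lfloor n^{1/2-\epsilon}\rfloor$ is hard for every $0<\epsilon<\frac12$.

\begin{theorem}[planted clique]
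\label{thm:pc}
If size $k$ is hard and $n^{\Omega(1)}\le k\le\sqrt n$, then there are explicit pseudo-Gaussian and pseudo-Haar $N\times N$ matrices of cost $n^{2+o(1)}/k$. Under the planted clique conjecture, cost $O(N^{3/2+\epsilon})$ is attainable for every $\epsilon>0$.
\end{theorem}

\subsection{Adaptive setting}

The assumption of Theorem~\ref{thm:main} is necessary, and its exponent is the right one.

\begin{theorem}[equivalence]
\label{thm:equiv}
For every $\gamma\in[1,2)$ the following are equivalent.
\begin{enumerate}
\item[(i)] There are pseudo-Gaussian $n\times n$ matrices of cost $n^{\gamma+o(1)}$.
\item[(ii)] There are pseudo-Haar $n\times n$ matrices of cost $n^{\gamma+o(1)}$.
\item[(iii)] Some $(s,\En)$-signal with $\En/s\ge n^{2-\gamma-o(1)}$ is hard to learn.
\item[(iv)] There are $s,\En$ with $\En/s\ge n^{2-\gamma-o(1)}$, and $K=n^{o(1)}$, such that every efficient algorithm has, for all large $n$, risk at least $\En/K$ on some deterministic $(s,\En)$-signal.
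\end{enumerate}
\end{theorem}

Theorem~\ref{thm:equiv} is about the existence of distributions. The constructions linking (i)--(iii) are explicit, whereas the passage from (iv) to (iii) uses the minimax theorem.

Noise is not essential to the learning problem. Hardness of filling in missing entries is enough.

\begin{theorem}[matrix completion]
\label{thm:completion}
Let $A\in[-1,1]^{n\times n}$ be a random matrix with $\cost(A)\le s$ and $\|A\|_2\le\sqrt n$. Let $p\ge n^{-1/2}$ and $K=n^{o(1)}$. Suppose that every efficient algorithm $\widehat A$ that is shown each entry independently with probability $p$ satisfies $\E\|\widehat A-A\|_F^2\ge n^2/K$ for all large $n$. Then there are pseudo-Gaussian and pseudo-Haar $N\times N$ matrices of cost $n^{o(1)}s/p^2$.
\end{theorem}

\begin{remark}
The results are asymptotic. The $n^{o(1)}$ factors are too large for practical use, and we report no experiments. It remains open whether a standard assumption gives a hard signal with $\En/s=n^{1-o(1)}$.
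\end{remark}

\newpage
\appendix
\section{Supplementary Material}

We use two published results.
\begin{itemize}
\item \emph{Matrix Bernstein inequality}~\cite{tropp}. Let $Z_r$ be independent centered $N\times N$ matrices with $\|Z_r\|_2\le m$. Suppose that $\sum\E Z_rZ_r^T$ and $\sum\E Z_r^TZ_r$ have spectral norm at most $v$. Then $\mathbb P[\|\sum Z_r\|_2\ge u]\le2N\exp(-u^2/(2v+2mu/3))$.
\item \emph{Bidiagonal model}~\cite{de}. Let $B$ be as in Block~3 before truncation, and let $O,O'$ be Haar matrices, all independent. Then $OBO'$ is a Gaussian matrix.
\end{itemize}
The truncation changes $B$ with negligible probability and ensures $\|B\|_2\le4\sqrt N$. We also use the standard fact that an $N\times N$ Gaussian matrix has spectral norm at most $3\sqrt N$ w.o.p.

\subsection{Efficient real maps}
\label{sec:tame}

Consider sequences of maps between Euclidean spaces of dimension $n^{O(1)}$.
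\begin{itemize}
\item A map is \emph{computable} if, for every constant $c$, an efficient algorithm approximates it within $n^{-c}$ on the ball of radius $n^c$.
\item A \emph{test} is a computable $n^{O(1)}$-Lipschitz map into $[-1,1]$. We write $A\approx A'$ if $|\E f(A)-\E f(A')|=\negl$ for every test $f$.
\item A map is \emph{tame} if it is computable and smooth and, for every fixed $j\ge0$, its $j$th derivative at $x$ has norm at most $(n+\|x\|)^{O_j(1)}$.
\item A random vector $\xi$ is \emph{moderate} if $\|\xi\|\le n^{O(1)}(1+\|g\|)$ for some standard Gaussian vector $g$ of dimension $n^{O(1)}$.
\end{itemize}
Matrix sums and products are tame. So is $\Cay$ on $\so$, since $\|(I-X)^{-1}\|_2\le1$ there. Compositions of a bounded number of tame maps are tame. Derivatives of tame maps are tame, because finite differences compute them.

\begin{lemma}
\label{lem:tame}
\begin{enumerate}
\item[(a)] If $\phi(x,z)$ is tame, or is a test, and $\xi$ is moderate, then $x\mapsto\E\phi(x,\xi)$ is tame, or a test, respectively. The law of $\xi$ need not be efficiently samplable.
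\item[(b)] For every $c$, every test is uniformly within $n^{-c}$ of a tame test.
\item[(c)] Let $A'$ be Gaussian or Haar. If $A\approx A'$, then $A$ and $A'$ are indistinguishable. The converse holds if $A$ is moderate.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Lipschitz and derivative bounds pass to the average. Restricting $\xi$ to a ball of polynomial radius changes the average negligibly on the ball $\|x\|\le n^c$. At any precision $b=O(\log n)$ there are $2^{n^{O(1)}}$ rounded inputs. By Hoeffding's inequality and a union bound, some list of $n^{O(1)}$ values of $\xi$ gives an empirical average that is accurate on all these inputs. Build this list into the circuit.

(b) Use $\E f(x+\tau g)$, with $g$ standard Gaussian and $\tau$ a sufficiently small inverse polynomial.

(c) Let $C$ be a $\{0,1\}$-valued efficient algorithm reading $[\,\cdot\,]_b$. Fix a large constant $a$, and put $\eta=2^{-\lceil a\log n\rceil}$ and $\tau=\eta/n$. Let $C'$ indicate that some entry lies in $[z-2\eta,z+2\eta)$ for a grid point $z\in2^{-b}\mathbb Z\cap[-2^b,2^b]$. This is also an efficient algorithm.

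The functions $f(X)=\E C(X+\tau G)$ and $f'(X)=\E C'(X+\tau G)$ are $O(1/\tau)$-Lipschitz, and they are computable by the argument in (a). So they are tests. If all entries of $X$ are farther than $\eta$ from the grid, then $f(X)=C(X)\pm\negl$. Otherwise $f'(X)\ge1-\negl$. Thus $|C-f|\le f'+\negl$ everywhere.

The entries of $A'$ have unimodal densities bounded by $O(\sqrt N)$. Hence $\E f'(A')=O(N^2(2^b+\sqrt N)\eta)$. The advantage of $C$ is at most $2\E f'(A')+\negl\le n^{O(1)-a}$, where the $O(1)$ does not depend on $a$. Since $a$ is arbitrary, the advantage is negligible.

For the converse, approximate a test by an efficient algorithm and write its value as an average of threshold decisions.
\end{proof}

\paragraph{Uniformity.}
We will apply bounds with an additive $\negl$ to families of maps. The members of a family share the same size and regularity bounds. This happens, for example, when they arise from one tame map by fixing an argument in a ball of polynomial radius, or by averaging over distributions on such a ball. The negligible term is then uniform over the family. Indeed, circuits are non-uniform, so choosing a nearly worst member for each $n$ gives one admissible sequence.

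\subsection{Proof of Lemma~\ref{lem:cost}}

Let $c_j$ bound the cost at level $j$ of the truncated recursion. We have $\cost(S)\le2Rs$. Horner's rule gives $c_{j+1}\le10TL(Rs+N+c_j)$. So both spinners cost at most $(20TL)^{\ell+1}(Rs+N)$. Moreover
\[
(20TL)^{\ell+1}\le T^{2(\ell+1)}=n^{2\delta(\ell+1)}=n^{o(1)},\qquad R\le2\Lambda^2n^2/\En=n^{2+o(1)}/\En .
\]
The number of Cayley factors is also $n^{o(1)}$. This proves the cost and sample bounds.

The summands of $S$ are centered and skew-symmetric, with spectral norm at most $\sqrt n/2$. Averaging a matrix over conjugation by signed permutations gives the multiple of $I$ with the same trace. So we may take $v=R\cdot\frac1{12}\cdot\frac{2\En}N\le\Lambda^2n/6$ in the Bernstein inequality, which gives
\[
\mathbb P[\|S\|_2\ge L\Lambda\sqrt n]\le2Ne^{-L}.
\]
Therefore, w.o.p., every copy of $S$ in the construction satisfies
\begin{equation}
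\label{eq:half}
\|\lambda(S+\sk(A))\|_2\le\tfrac12\qquad\text{for all $A$ with }\|A\|_2\le5\sqrt N .
\end{equation}

For $X,X'\in\so$ we have $\Cay(X)-\Cay(X')=2(I-X)^{-1}(X-X')(I-X')^{-1}$. Thus $\Cay$ is $2$-Lipschitz in spectral norm. As a function of any one input, $\Xi$ has Lipschitz constant at most $4\sqrt N\cdot2\sqrt2\,\lambda\le1/(2\Lambda)$. For every value of its internal randomness, then,
\begin{equation}
\label{eq:lip}
\|\Xi(A_1,\dots,A_{2T})-\Xi(A'_1,\dots,A'_{2T})\|_2\le\frac T\Lambda\max_i\|A_i-A_i'\|_2,
\qquad\|\Xi(\cdot)\|_2\le4\sqrt N .
\end{equation}
Here $T/\Lambda=n^{\delta-\delta^{1/3}}\le n^{-\delta^{1/3}/2}\le1$.

If $\|X\|_2\le\frac12$, truncating $\Cay(X)=I+2\sum_{j\ge1}X^j$ after degree $L$ causes error at most $2^{1-L}$. Let $e_j$ be the largest spectral distance between a truncated matrix at level $j$ and its exact counterpart. While $e_j\le1$, equations \eqref{eq:half} and \eqref{eq:lip} give
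\[
e_{j+1}\le e_j+4\sqrt N\bigl((1+2^{1-L})^{2T}-1\bigr).
\]
Since $e_0=0$, the error $e_\ell$ is negligible. The final application of $\Omega$ is treated in the same way. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has four steps. Hardness of learning first gives an integration by parts inequality, which is a bound on Fisher information restricted to efficient vector fields. We then transfer it to $SO(N)$. The commutation relations of $\so$ turn it into a contraction of gradients. Finally we remove the Gaussian inputs.

Equip $\so$ with the inner product $\langle U,V\rangle=\frac12\tr(U^TV)$ and the norm $|U|$. The matrices $E_{ij}=e_ie_j^T-e_je_i^T$, $i<j$, form an orthonormal basis. Sums over $U$ or $V$ run over this basis. The dimension $d=N(N-1)/2$ lies in $[n^2,3n^2]$. The map $\iota$ is an isometry, and $\sk$ sends a Gaussian matrix to a standard Gaussian vector in $\so$. We write $\|\xi\|_{L^2}=(\E|\xi|^2)^{1/2}$, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm of an operator on $\so$.

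For orthogonal $P$ let $\Ad_PU=PUP^T$. A map $\so\to\so$ is \emph{equivariant} if it commutes with $\Ad_P$ for all signed permutations $P$. Note that
\begin{equation}
\label{eq:schur}
\text{every equivariant linear operator on $\so$ is a scalar.}
\end{equation}
Indeed, sign changes act on the $E_{ij}$ by distinct characters, so the operator is diagonal. Permutations make its diagonal entries equal.

\subsubsection{Hardness of learning gives smoothness}

Let $M=G+S$, where $G$ is a standard Gaussian vector in $\so$ independent of $S$.

\begin{lemma}
\label{lem:fisher}
For every tame equivariant $\phi:\so\to\so$,
\[
|\E\,\dv\phi(M)|\le36L^2\sqrt K\,\frac n\Lambda\,\|\phi(M)\|_{L^2}+\negl .
\]
\end{lemma}

\begin{proof}
Let $\widetilde F=\Ad_P\iota(F)$, with $P$ a uniform signed permutation. Every tame $\Theta:\so\to\so$ satisfies
\begin{equation}
\label{eq:hard}
\E|\Theta(\widetilde F+G)-\widetilde F|^2\ge\En/(2K).
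\end{equation}
To see this, let $G^\perp$ be standard Gaussian on the orthogonal complement of the range of $\iota$. The estimator
\[
Y\longmapsto\E_{P,G^\perp}\,\iota^*\Ad_P^{-1}\Theta\bigl(\Ad_P(\iota(Y)+G^\perp)\bigr)
\]
of $F$ is tame. By Jensen's inequality its risk is at most the left side of \eqref{eq:hard}. An efficient algorithm approximates it within $1/n$ in $L^2$, so \eqref{eq:hard} follows from Definition~\ref{def:hard}.

Put $\kappa=\E\,\dv\phi(M)/d$ and $a=\|\phi(M)\|_{L^2}$. We will build an estimator whose risk is small unless $\kappa$ is small.

\emph{One summand has little influence.} Write $S=\sum_r\rho_r\widetilde F_r$, and define
\[
\psi(x)=\E\,\phi\Bigl(x+\sum_{r\ge2}\rho_r\widetilde F_r\Bigr),\qquad \phi_0(x)=\E\,\phi(x+S).
\]
Given $G$, the vectors $\psi(G+\rho_r\widetilde F_r)-\phi_0(G)$, $1\le r\le R$, are the first-order terms in the Hoeffding decomposition of $\phi(M)$. They are its projections onto mutually orthogonal subspaces of $L^2$, and they have equal norms. Hence
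\begin{equation}
\label{eq:drop}
\|\psi(G+\rho_1\widetilde F_1)-\phi_0(G)\|_{L^2}\le a/\sqrt R .
\end{equation}

\emph{The linear part of $\phi_0$.} Let $\phi_0=\sum_{j\ge0}\phi_0^{(j)}$ be the Hermite expansion by degree. We have $\|\phi_0(G)\|_{L^2}\le a$. The law of $S$ is invariant under each $\Ad_P$, so $\phi_0$ and $\phi_0^{(1)}$ are equivariant. Gaussian integration by parts gives $\E\langle G,\phi_0(G)\rangle=\E\,\dv\phi(M)=\kappa d$. By \eqref{eq:schur}, $\phi_0^{(1)}(x)=\kappa x$.

\emph{A filter for the linear part.} Let $\rho$ be uniform on $[-\frac12,\frac12]$. Its orthonormal polynomials are $p_j(\rho)=\sqrt{2j+1}\,\mathrm{Leg}_j(2\rho)$, where $\mathrm{Leg}_j$ is the Legendre polynomial. Put $w=\sum_{j\le L}p_j'(0)p_j$. Then $\E[w(\rho)q(\rho)]=q'(0)$ for every polynomial $q$ of degree at most $L$. Bernstein's inequality for polynomials gives $|\mathrm{Leg}_j'(0)|\le j$, so $\E w(\rho)^2\le\sum_{j\le L}4(2j+1)j^2\le16L^4$. Consequently
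\begin{equation}
\label{eq:filter}
\E[w(\rho)\rho^j]=\mathbf 1_{j=1}\quad(0\le j\le L),\qquad
|\E[w(\rho)\rho^j]|\le4L^22^{-L}\quad(j>L).
\end{equation}

\emph{The estimator.} With $G'$ an independent copy of $G$, define
\[
\Psi(Y)=\E_{\rho,G'}\Bigl[w(\rho)\,\psi\bigl(\rho Y+\sqrt{1-\rho^2}\,G'\bigr)\Bigr].
\]
This map is tame by Lemma~\ref{lem:tame}(a). For $Y=\widetilde F+G$, the argument of $\psi$ equals $G_\rho+\rho\widetilde F$, where $G_\rho=\rho G+\sqrt{1-\rho^2}\,G'$. The vector $G_\rho$ is standard Gaussian and independent of $(\rho,\widetilde F)$. By \eqref{eq:drop} and the Cauchy--Schwarz inequality, $\Psi(Y)$ is within $4L^2a/\sqrt R$ in $L^2$ of
\[
\E_{\rho,G'}[w(\rho)\phi_0(G_\rho)]=\sum_{j\ge0}\E[w(\rho)\rho^j]\,\phi_0^{(j)}(G).
\]
The equality is Mehler's formula. By \eqref{eq:filter} and orthogonality, the sum is within $4L^22^{-L}a$ of $\kappa G$. Since $2^{-L}\le R^{-1/2}$,
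\[
\|\Psi(\widetilde F+G)-\kappa G\|_{L^2}\le8L^2a/\sqrt R .
\]

Fix a constant $c$. Set $\Theta(Y)=Y-\Psi(Y)/\kappa$ for those $n$ with $|\kappa|\ge n^{-c}$, and $\Theta=0$ for the others. This sequence is tame. For large $n$ of the first kind, \eqref{eq:hard} yields
\[
\frac{\En}{2K}\le\frac{64L^4a^2}{\kappa^2R}.
\]
As $R\En\ge\Lambda^2n^2$, we get $|\kappa|\le12L^2\sqrt K\,a/(\Lambda n)+n^{-c}$ for all large $n$. Multiply by $d\le3n^2$ and recall that $c$ is arbitrary.
\end{proof}

\subsubsection{Smoothness on the rotation group}

For a random $W\in SO(N)$ and a tame $\Phi:\R^{N\times N}\to\so$, define the linear operator $\D_W\Phi$ on $\so$ by
\[
(\D_W\Phi)U=\frac{d}{d\tau}\Big|_{\tau=0}\E\,\Phi(e^{\tau U}W).
\]
Let $Q=\Cay(\lambda M)$, and let $Q_1,Q_2,\dots$ be independent copies of $Q$.

\begin{lemma}
\label{lem:group}
There is an absolute constant $C$ such that, for every tame $\Phi$, every $1\le t\le T$ and $W=Q_1\cdots Q_t$,
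\[
\|\D_W\Phi\|_{\HS}\le CL^3\sqrt{Kn/t}\;\|\Phi(W)\|_{L^2}+\negl .
\]
\end{lemma}

\begin{proof}
We first treat $t=1$. For a smooth $\so$-valued map $u$, write
\[
\Dv u(Z)=\sum_U\frac d{d\tau}\Big|_{\tau=0}\langle U,u(e^{\tau U}Z)\rangle .
\]
Choose an operator $\mathcal B$ on $\so$ with $\|\mathcal B\|_{\HS}=1$ and $\tr(\mathcal B\,\D_Q\Phi)=\|\D_Q\Phi\|_{\HS}$. This trace equals $\E\,\Dv(\mathcal B\Phi)(Q)$.

\emph{Symmetrization.} Average over signed permutations to obtain the tame map
\[
u(Z)=\E_P\,\Ad_P^{-1}\mathcal B\,\Phi(PZP^T).
\]
Each $\Ad_P$ preserves orthonormal bases, so $\Dv u(Z)=\E_P\Dv(\mathcal B\Phi)(PZP^T)$. Also $PQP^T$ has the same law as $Q$. Therefore
\begin{equation}
\label{eq:dual}
\|\D_Q\Phi\|_{\HS}=\E\,\Dv u(Q).
\end{equation}
For a unit vector $z\in\so$, \eqref{eq:schur} shows that $\Ad_Pz$ has second moment matrix $I/d$. Hence $\E_P|\mathcal B^*\Ad_Pz|^2=1/d$, and
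\[
\langle z,u(Z)\rangle=\E_P\langle\mathcal B^*\Ad_Pz,\Phi(PZP^T)\rangle
\le d^{-1/2}\bigl(\E_P|\Phi(PZP^T)|^2\bigr)^{1/2}.
\]
Maximize over $z$, square, and average over $Z=Q$. Since $d\ge n^2$,
\begin{equation}
\label{eq:small}
\|u(Q)\|_{L^2}\le\|\Phi(Q)\|_{L^2}/n .
\end{equation}

\emph{Change of variables.} For $U\in\so$ consider the vector field $v_U(X)=\frac12(I-X)U(I+X)$ on $\so$. The derivative of $\Cay$ at $X$ in direction $H$ is $2(I-X)^{-1}H(I-X)^{-1}$. In direction $v_U(X)$ it is therefore $U\Cay(X)$.

The derivative of $v_U$ in direction $H$ is $\frac12([U,H]-HUX-XUH)$. The commutator term is an antisymmetric operator on $\so$ and has trace zero. For any matrix $Y$, the operator $H\mapsto HY+Y^TH$ has diagonal entry $Y_{ii}+Y_{jj}$ at $E_{ij}$, so its trace is $(N-1)\tr Y$. Taking $Y=UX$ gives $\dv v_U(X)=(N-1)\langle U,X\rangle$.

Now define the tame equivariant field
\[
\varphi(X)=\tfrac12(I-X)\,u(\Cay X)\,(I+X)=\sum_U\langle U,u(\Cay X)\rangle\,v_U(X).
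\]
The product rule gives
\begin{equation}
\label{eq:div}
\dv\varphi(X)=\Dv u(\Cay X)+(N-1)\langle u(\Cay X),X\rangle .
\end{equation}

Take $X=\lambda M$. By \eqref{eq:half}, w.o.p.\ $\|X\|_2\le\frac12$, and then $|\varphi(X)|\le|u(Q)|$ and $|X|\le\sqrt N$. The exceptional event contributes negligibly to all expectations here, since the maps are tame and $M$ is moderate. Lemma~\ref{lem:fisher}, applied to $\phi(x)=\varphi(\lambda x)$, gives
\[
|\E\,\dv\varphi(X)|\le\frac{36L^2\sqrt K\,n}{\lambda\Lambda}\,\|u(Q)\|_{L^2}+\negl
=144L^3\sqrt K\,n^{3/2}\|u(Q)\|_{L^2}+\negl .
\]
The last term of \eqref{eq:div} has expectation at most $N^{3/2}\|u(Q)\|_{L^2}+\negl$ in absolute value. Together with \eqref{eq:dual} and \eqref{eq:small}, this proves the case $t=1$.

\emph{Products.} Put $W_0=I$, $W_i=Q_1\cdots Q_i$ and $\Phi_i(Z)=\E\,\Phi(ZQ_{i+1}\cdots Q_t)$. The vectors $\Delta_i=\Phi_i(W_i)-\Phi_{i-1}(W_{i-1})$ are the martingale differences of $\Phi(W)$. Some $i\le t$ therefore satisfies $\|\Delta_i\|_{L^2}\le\|\Phi(W)\|_{L^2}/\sqrt t$. Fix this $i$.

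For $Z\in SO(N)$ let $\Phi^Z(Y)=\Phi_i(ZY)-\Phi_{i-1}(Z)$. These maps form a uniformly tame family. Since $e^{\tau U}Z=Z\exp(\tau\Ad_Z^{-1}U)$, conditioning on $Z=W_{i-1}$ gives
\[
\D_W\Phi=\E_Z\bigl[(\D_Q\Phi^Z)\circ\Ad_Z^{-1}\bigr].
\]
The operator $\Ad_Z^{-1}$ is orthogonal. By the case $t=1$ and Jensen's inequality,
\[
\|\D_W\Phi\|_{\HS}\le\E_Z\|\D_Q\Phi^Z\|_{\HS}\le CL^3\sqrt{Kn}\,\|\Delta_i\|_{L^2}+\negl .\qedhere
\]
\end{proof}

\subsubsection{Smoothness gives mixing}

\begin{lemma}
\label{lem:mix}
With independent Gaussian inputs, $\Omega\approx$ a Haar matrix and $\Xi\approx$ a Gaussian matrix.
\end{lemma}

\begin{proof}
Give $SO(N)$ the bi-invariant metric induced by $\langle\cdot,\cdot\rangle$. For smooth $f$ write
\[
\partial_Uf(Z)=\frac d{d\tau}\Big|_{\tau=0}f(Ze^{\tau U})=\langle\nabla f(Z),U\rangle,\qquad
\Lip(f)=\sup_{Z\in SO(N)}|\nabla f(Z)| .
\]
Let $t=KL^7$ and $W=Q_1\cdots Q_t$. For a tame real function $f$, put $h(Z)=\E f(ZW)$. We claim that
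\begin{equation}
\label{eq:contract}
\Lip(h)\le\tfrac12\Lip(f)+\negl .
\end{equation}

Fix $Z\in SO(N)$, and define a tame map $\Phi$ by
\[
\langle\Phi(Y),V\rangle=\frac d{d\sigma}\Big|_{\sigma=0}f(Ze^{\sigma V}Y).
\]
By bi-invariance, $|\Phi|\le\Lip(f)$ on $SO(N)$. Moreover
\[
\partial_V\partial_Uh(Z)=\frac{\partial^2}{\partial\sigma\,\partial\tau}\Big|_{\sigma=\tau=0}\E f(Ze^{\sigma V}e^{\tau U}W)
=\langle V,(\D_W\Phi)U\rangle .
\]
The antisymmetric part of this matrix of second derivatives determines the gradient, because
\[
\partial_V\partial_Uh-\partial_U\partial_Vh=\langle\nabla h,[V,U]\rangle .
\]
A commutator of two basis vectors is zero or, up to sign, a basis vector. Each $E_{ij}$ arises from exactly $2(N-2)$ ordered pairs, two for each third index. It follows that
\[
2(N-2)\,|\nabla h(Z)|^2=\sum_{U,V}\langle\nabla h(Z),[V,U]\rangle^2\le4\|\D_W\Phi\|_{\HS}^2 .
\]
By Lemma~\ref{lem:group}, $\|\D_W\Phi\|_{\HS}\le C\sqrt{n/L}\,\Lip(f)+\negl$, uniformly in $Z$. Since $L\to\infty$, this proves \eqref{eq:contract}.

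Now let $f$ be a tame test and put $f_j(Z)=\E f(ZQ_1\cdots Q_{jt})$ for $0\le j\le L$. Each $f_j$ is an average of the single tame map $(Z,Y)\mapsto f(ZY)$ over a distribution on $SO(N)$. So the $f_j$ are uniformly tame, and \eqref{eq:contract} applies to them with one negligible term. Since $f_{j+1}(Z)=\E f_j(ZW)$, we obtain
\[
\Lip(f_L)\le2^{-L}\Lip(f)+\negl=\negl .
\]
The group has diameter $O(\sqrt N)$, so $f_L(I)$ is negligibly close to the mean of $f_L$ on $SO(N)$. By invariance this is also the mean of $f$. As $Lt=T$, Lemma~\ref{lem:tame}(b) shows that $Q_1\cdots Q_T\approx$ a uniform element of $SO(N)$. Multiplying by $J$ proves the statement for $\Omega$.

For $\Xi$, replace its two independent factors $\Omega$ by Haar matrices, one at a time, and apply the bidiagonal model.
\end{proof}

\subsubsection{Removing the Gaussian inputs}

The recursion for $A^{(\ell)}$ is a tree of depth $\ell$ with $n^{o(1)}$ nodes and a zero matrix at every leaf. Define $\bar A^{(\ell)}$ using the same internal randomness, but with independent Gaussian matrices at the leaves. By \eqref{eq:lip}, w.o.p.,
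\[
\|A^{(\ell)}-\bar A^{(\ell)}\|_2\le3\sqrt N\,(T/\Lambda)^\ell\le3\sqrt N\,n^{-\delta^{-1/6}/2}=\negl .
\]
With Lemma~\ref{lem:cost}, this gives $G_{struct}\approx\bar A^{(\ell)}$.

We now simplify the tree of $\bar A^{(\ell)}$ from the leaves upward. At each step, choose a node whose inputs are independent Gaussian matrices and replace its output by a fresh Gaussian matrix. To bound the effect on a test $f$, fix all randomness outside the subtree of this node. The root is then obtained from the output of the node by composing at most $\ell$ maps of the form
\[
A\longmapsto C_1\Cay\bigl(\lambda(S+\sk(A))\bigr)C_2,
\]
with fixed matrices $S,C_1,C_2$ of polynomial norm. By \eqref{eq:lip}, each map is $1$-Lipschitz in spectral norm and has values of norm at most $4\sqrt N$. Rounding errors therefore only add along the composition. So $f$ of the root is a test of the output of the node, with size and Lipschitz bounds independent of the node and of the fixed randomness.

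By Lemma~\ref{lem:mix}, each replacement changes $\E f$ by a uniformly negligible amount. After $n^{o(1)}$ replacements the root is Gaussian. Thus $G_{struct}\approx$ a Gaussian matrix.

The same argument, with one application of $\Omega$ at the root, shows that $O_{struct}\approx$ a Haar matrix. Lemma~\ref{lem:tame}(c) converts both statements to indistinguishability.

It remains to simplify the cost bound of Lemma~\ref{lem:cost}. Hardness against the zero estimator and the bound $\mathrm{rank}(F)\le s$ give $\En/K\le\E\|F\|_F^2\le sn$. Hence $n\le Kn^2s/\En$, and the cost is at most $n^{2+o(1)}s/\En$. \qed

\subsection{Proof of Theorem~\ref{thm:pc}}

We use the following version of a standard device~\cite{mawu,bbh}. Let $g_0$ be the standard normal density.

\begin{lemma}
\label{lem:kernel}
Let $1/n\le p\le1$ and $|\mu|\le p/(10\log n)$. There is a probability density $g_\mu$ with $(1-p)g_0\le g_\mu\le(1+p)g_0$ whose total variation distance from $\mathcal N(\mu,1)$ is negligible.
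\end{lemma}

\begin{proof}
Let $r(x)=e^{\mu x-\mu^2/2}$ for $|x|\le\log n$, and $r(x)=1$ otherwise. Then $|r-1|\le p/5$. The function $rg_0$ is within $e^{-\Omega(\log^2n)}$ in $L^1$ of the density of $\mathcal N(\mu,1)$. Normalize it.
\end{proof}

A sample rounded to $O(\log n)$ bits takes polynomially many values. A circuit can therefore draw it from any fixed law, with negligible error, by using a table. Random bits are fixed by averaging at the end of each reduction.

Let $\mu=1/(10\log n)$ and let $\mathcal K$ be the planted set. Put $F_{ij}=\mu$ if $i<j$ and $i,j\in\mathcal K$, and $F_{ij}=0$ otherwise. Multiplication by $F$ computes suffix sums along $\mathcal K$, so $\cost(F)\le3k$. Also $\|F\|_2\le\|F\|_F\le k\le\sqrt n$. Thus $F$ is a $(3k,\En)$-signal with $\En=\mu^2\binom k2$. By Theorem~\ref{thm:main} it suffices to show that $F$ is hard to learn with $K=1000$.

Suppose that an efficient algorithm $\widehat F$ has risk below $\En/1000$ for infinitely many $n$. Take $p=1$ in Lemma~\ref{lem:kernel}. Given the graph, draw $Y_{ij}$ for $i<j$ from $g_\mu$ if $ij$ is an edge, and from $2g_0-g_\mu$ otherwise. Draw all other entries from $g_0$. Given $\mathcal K$, the law of $Y$ is negligibly close to that of $F+G$. By Markov's inequality, $\|\widehat F(Y)-F\|_F^2\le\En/100$ with probability at least $0.9-o(1)$.

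On this event, join $i<j$ in an auxiliary graph whenever $\widehat F_{ij}>\mu/2$. This graph differs from the clique on at most $k^2/50$ pairs. Let $\mathcal K'$ be its set of vertices of degree at least $k/2$. Every vertex of $\mathcal K\triangle\mathcal K'$ lies in at least $k/2-1$ incorrect pairs, so $|\mathcal K\triangle\mathcal K'|\le k/10$.

In the original graph, w.o.p.\ every vertex outside $\mathcal K$ has at most $0.6k$ neighbors in $\mathcal K$, and hence at most $0.7k$ in $\mathcal K'$. Every vertex of $\mathcal K$ has at least $0.9k-1$ neighbors in $\mathcal K'$. Thresholding at $0.8k$ recovers $\mathcal K$ with probability $0.9-o(1)$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}

Theorem~\ref{thm:main} gives (iii)$\Rightarrow$(i) and (iii)$\Rightarrow$(ii), since every dimension is $2n$ or $2n+1$. The implication (iii)$\Rightarrow$(iv) follows by averaging.

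\emph{(ii)$\Rightarrow$(i).} Let $O,O'$ be independent pseudo-Haar matrices. Spectral norms can be approximated efficiently, so w.o.p.\ both have norm at most $2$. Replace them by $0$ otherwise. Let $B$ be the bidiagonal matrix of Block~3 in the same dimension. By Lemma~\ref{lem:tame} and the bidiagonal model, $OBO'$ is pseudo-Gaussian. Its cost is $n^{\gamma+o(1)}$.

\emph{(i)$\Rightarrow$(iii).} Let $A$ be pseudo-Gaussian of cost at most $s=n^{\gamma+o(1)}$. As above, $\|A\|_2\le4\sqrt n$ w.o.p. Put $F=A/4$ on this event and $F=0$ otherwise. This is an $(s,n^2)$-signal.

Consider an efficient estimator. We may clip its output entries to $[-n,n]$, which cannot increase its risk. Its risk conditional on $A$ is a function of $A$. On the ball $\|A\|_2\le5\sqrt n$ this function is polynomially bounded. It is polynomially Lipschitz there because of the Gaussian noise, and it is computable by the sampling argument of Lemma~\ref{lem:tame}(a). So the risk changes by $o(1)$ when $A$ is replaced by a Gaussian matrix. For independent $\mathcal N(0,\frac1{16})$ entries under unit noise, every estimator has risk at least $n^2/17$. Hence $F$ is hard to learn with $K=18$.

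\emph{(iv)$\Rightarrow$(iii).} Fix an integer $a$. Let $\mathcal A_a$ be the finite set of estimators of circuit size at most $n^a$ that read $[Y]_{\lceil a\log n\rceil}$, with outputs clipped to $[-n,n]$. We claim that, for all large $n$, some distribution on $(s,\En)$-signals forces every member of $\mathcal A_a$ to have risk at least $\En/(2K)$.

Suppose this fails for infinitely many $n$. For each such $n$, the minimax theorem gives a random member of $\mathcal A_a$ whose expected risk is at most $\En/(2K)$ on every signal. By Jensen's inequality the mean of this random estimator does at least as well. By the sampling argument of Lemma~\ref{lem:tame}(a), a circuit of size $n^{O_a(1)}$ approximates that mean within $1/n$ in Frobenius norm on all inputs. This circuit has risk below $\En/K$ on every signal, which contradicts (iv).

Finally, let $a=a(n)$ tend to infinity slowly enough that the claim holds at $n$. Every efficient algorithm, with its output clipped, belongs to $\mathcal A_{a(n)}$ for all large $n$. The resulting distributions form a signal that is hard to learn. \qed

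\subsection{Proof of Theorem~\ref{thm:completion}}

Let $\mu=p/(10\log n)$. Then $F=\mu A$ is an $(s,\En)$-signal with $\En=\mu^2n^2$.

Given the partially observed matrix, draw $Y_{ij}$ from $g_0$ if entry $(i,j)$ is hidden, and from the density
\[
\bigl(g_{\mu A_{ij}}-(1-p)g_0\bigr)/p
\]
if it is shown. Given $A$, the entries $Y_{ij}$ are independent with densities $g_{\mu A_{ij}}$. By Lemma~\ref{lem:kernel}, the law of $Y$ is negligibly close to that of $F+G$. Reading $A_{ij}$ to only $O(\log n)$ bits adds total variation error at most $1/n$.

An efficient estimator of $F$ with risk below $\En/(2K)$, clipped to $[-\mu,\mu]$ and divided by $\mu$, would thus complete $A$ with error below $n^2/K$. So $F$ is hard to learn. Theorem~\ref{thm:main} gives cost $n^{2+o(1)}s/(\mu^2n^2)=n^{o(1)}s/p^2$. \qed

\end{document}
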